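# A short proof of the limit theorems for a smoothing stochastic quantile algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the almost-sure convergence, the rate and the limit laws of the smoothed Robbins–Monro quantile algorithm of Amiri and Thiam (2014). We keep their conditions on the density, the kernel and the bandwidths. For the rate and the limit laws, we also keep their requirement that the lower truncation level not exceed the density at the quantile. The proof subtracts the running mean of the noise and controls the remainder by induction. It also shows that the centered normal limit stated for the quantile can fail under these conditions, and that it holds exactly when the accumulated smoothing bias is $o(\sqrt n)$.

## 1. Introduction

The procedure of Robbins and Monro (1951) estimates a quantile from a data stream without storing the observations. Its best step size depends on the unknown density at the quantile, which Holst (1987) estimated along the way by a recursive kernel estimator. Amiri and Thiam (2014) also smoothed the indicator in the update. They stated two theorems for the resulting algorithm, one on almost-sure convergence and one on asymptotic normality.

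Their proof is the only one we know for this algorithm. Besides martingale strong laws, it relies on the almost-supermartingale theorem of Robbins and Siegmund (1971), a lemma of Venter (1967), and two applications of the central limit theorem of Fabian (1968). Recently, Chen et al. (2025) obtained a Bahadur representation for another smoothed recursion, with deterministic steps and averaging, by means of exponential tail bounds.

Several older ideas enter our argument. Reducing consistency to a deterministic inequality goes back to Blum (1954) and Derman and Sacks (1959). With a linear regression function and the best step size, the Robbins–Monro error is a sample mean; this identity underlies the adaptive theory of Lai and Robbins (1979). Kersting (1977), Ruppert (1982) and, for an adaptive procedure, Schwabe (1986) approximated the iterates by sums of the noise. These works are the closest to ours in method. Our Lemma 3 is a discrete Gronwall comparison, in the tradition of Chung (1954).

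In this paper, one substitution, subtracting the running mean of the noise, gives the consistency, the rate and the limit law of the quantile estimator. The usual obstacle to the limit law is that the recursion has random coefficients that converge at no known rate. We avoid it by showing that the remainder is almost surely negligible against a majorant whose recursion is linear with *deterministic* coefficients. The majorant and its expectation are then bounded by the same one-line induction. The first bound gives the rate and the second gives the limit law.

As a result, we need no theorem on stochastic approximation, no martingale central limit theorem, no stopping argument and no moment bound for the iterates. The only probabilistic limit theorems we quote are the strong law for martingale differences and the central limit theorem for bounded independent variables.

The proof also settles two points in the original paper.

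- The step size depends on the current observation, so it cannot be taken out of a conditional expectation given the past, as is done there. A short estimate repairs this.
- Theorem 2(a) of that paper is false as stated, because its assumptions allow a bias of order $n^{-1/2}$. We give a counterexample, and prove the assertion under a condition that is necessary as well as sufficient.

The other three assertions are proved unchanged.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 discusses the bandwidth and gives the counterexample. The proofs are in Section 5, and two lemmas are proved in the Appendix.

## 2. Presentation of the algorithm

Let $X_1,X_2,\ldots$ be i.i.d. real random variables with density $f$ and distribution function $F$. Fix $p\in(0,1)$ and suppose that $F(x)=p$ has a unique solution $q_p$. Let $K\ge0$ be a bounded kernel, $H(z)=\int_{-\infty}^zK(u)\,du$, and let $(b_n)$, $(h_n)$ be positive bandwidths. Given constants $x_0\in\mathbb R$ and $f_0,\mu,\nu>0$, define for $n\ge1$

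$$
\begin{cases}
x_n=x_{n-1}+\dfrac1{na_n}\left[p-H\left(\dfrac{x_{n-1}-X_n}{b_n}\right)\right],\\[2mm]
a_n=\max\{\mu,\min\{f_n,\nu\ln(n+1)\}\},\\[1mm]
f_n=(1-n^{-1})f_{n-1}+n^{-1}Z_n,\qquad Z_n=\dfrac1{h_n}K\left(\dfrac{x_{n-1}-X_n}{h_n}\right).
\end{cases}\tag{1}
$$

Thus $f_n$ is the mean of $Z_1,\ldots,Z_n$. Smoothing replaces $F$ by

$$
F_n(x)=\mathbb E\,H\left(\frac{x-X_1}{b_n}\right)=\int F(x-b_nu)K(u)\,du,
$$

where the second equality is Fubini's theorem. The bias at step $n$ and its normalized sum are the constants

$$
\tau_n=F_n(q_p)-p,\qquad t_n=\frac1{\sqrt n}\sum_{k=1}^n\tau_k.\tag{2}
$$

## 3. Assumptions and main results

The assumptions are those of Amiri and Thiam (2014).

**(A1)** $K$ is Lipschitz, $\int K=1$, $\int uK(u)\,du=0$ and $\kappa:=\int u^2K(u)\,du<\infty$.

**(A2)** $f$ is bounded, and is of class $C^2$ near $q_p$.

**(A3)** $b_n\to0$, $h_n\to0$, $nh_n\to\infty$ and $\sum_k(kh_k)^{-2}<\infty$.

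**(A4)** $\sum_kk^{\delta-1}b_k^2<\infty$ for every $\delta<1/2$.

The first theorem concerns almost-sure convergence.

**Theorem 1.** *Consider the algorithm* (1) *under* (A1)–(A3).

(a) *Almost surely, $x_n\to q_p$, $f_n\to f(q_p)$ and $a_n\to\max\{\mu,f(q_p)\}$.*

(b) *If also* (A4) *holds and $\mu\le f(q_p)$, then $n^\delta(x_n-q_p)\to0$ a.s. for every $\delta<1/2$.*

Part (a) allows $f(q_p)=0$. For the limit laws, put

$$
G_n=\frac1{\sqrt n}\sum_{k=1}^n\left(p-\mathbb 1_{\{X_k\le q_p\}}\right),\qquad \Lambda_n=1+\max_{k\le n}|t_k|.
$$

**Theorem 2.** *Consider the algorithm* (1) *under* (A1)–(A4), *with $\mu\le f(q_p)$.*

(a) *We have*

$$
\sqrt n\,f(q_p)(x_n-q_p)=G_n-t_n+o_{\mathbb P}(\Lambda_n).\tag{3}
$$

*The convergence*

$$
\sqrt n\,(x_n-q_p)\xrightarrow{\mathcal D}\mathcal N\left(0,\ p(1-p)/f^2(q_p)\right)\tag{4}
$$

*holds if and only if $t_n\to0$.*

(b) *If $nh_n^5\to c_1\ge0$ and $n^{1-\beta}h_n\to c_2>0$ for some $\beta\in(0,1)$, then $\sqrt{nh_n}\,(f_n-f(q_p))\xrightarrow{\mathcal D}\mathcal N(m,\sigma^2)$, with*

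$$
m=\frac{\sqrt{c_1}\,\kappa f''(q_p)}{2-\beta},\qquad \sigma^2=\frac{f(q_p)}{2-\beta}\int K^2 .
$$

The original Theorem 2 does not list (A2), but its statement involves $f(q_p)$ and $f''(q_p)$ and its proof uses (A2). Its part (b) continues part (a), and uses $\mu\le f(q_p)$ through Theorem 1(b). The only correction is therefore the condition $t_n\to0$ for (4). Under that condition, (3) has the same leading term as the representation of the sample quantile by Bahadur (1966).

## 4. Choice of the smoothing bandwidth

By (A2), $F(q_p+t)=p+f(q_p)t+t^2\psi(t)$, where $\psi$ is bounded on $\mathbb R$ and tends to $f'(q_p)/2$ at $0$. By (A1) and dominated convergence,

$$
\tau_n=b_n^2\int u^2\psi(-b_nu)K(u)\,du=b_n^2\left(\tfrac12\kappa f'(q_p)+o(1)\right).\tag{5}
$$

Hence, in the setting of Theorem 2, the condition $\sum_{k\le n}b_k^2=o(\sqrt n)$ is sufficient for (4). It is also necessary when $f'(q_p)\ne0$.

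For $b_n=cn^{-b}$, assumption (A4) means $b\ge1/4$. If $b>1/4$, then $t_n\to0$. If $b=1/4$, then $t_n\to c^2\kappa f'(q_p)$. Among these bandwidths, (4) therefore fails exactly when $b=1/4$ and $f'(q_p)\ne0$. The same threshold is familiar in smoothed quantile regression; see, for instance, Huang et al. (2026).

For a counterexample to the original statement, let $f$ and $K$ be the standard normal density, and take $p\neq1/2$, $\mu=f(q_p)/2$, $h_n=n^{-1/5}$ and $b_n=n^{-1/4}$. Then (A1)–(A4) hold and $t_n\to-q_pf(q_p)$. By (3), the limit law of $\sqrt n(x_n-q_p)$ is normal with mean $q_p\ne0$.

## 5. Proofs

Write $q=q_p$, $\theta=f(q)$, $e_n=x_n-q$ and $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. The letter $c$ stands for positive constants. We use two textbook facts.

**(F1)** If $(d_k)$ are martingale differences, $s>0$ and $\sum_k k^{-2s}\mathbb Ed_k^2<\infty$, then $\sum_{k\le n}d_k=o(n^s)$ a.s.

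**(F2)** Suppose that the $n$th row of a triangular array consists of independent centered variables bounded by a constant $\epsilon_n\to0$. If the variances of the row sums tend to $v$, then the row sums converge in law to $\mathcal N(0,v)$.

We first estimate the noise. Put

$$
g_n=\mathbb E[Z_n|\mathcal F_{n-1}]=\int f(x_{n-1}-h_nu)K(u)\,du,\qquad D_n=F_n(x_{n-1})-H\left(\frac{x_{n-1}-X_n}{b_n}\right).
$$

Then $g_n\le\|f\|_\infty$, and the $D_n$ are martingale differences with $|D_n|\le1$. The algorithm reads

$$
n(x_n-x_{n-1})=\frac{p-F_n(x_{n-1})+D_n}{a_n}.\tag{6}
$$

Let $S_n=\sum_{k\le n}D_k/a_k$ and $S_n'=\sum_{k\le n}D_k/a_{k-1}$, with $a_0=\mu$. The second sum is a martingale with bounded increments. From (1),

$$
|a_k-a_{k-1}|\le|f_k-f_{k-1}|+\nu/k\le(Z_k+f_{k-1}+\nu)/k,
$$

so $\mathbb E|a_k-a_{k-1}|\le c/k$. Hence $V=\mu^{-2}\sum_kk^{-1/4}|a_k-a_{k-1}|$ is integrable, and

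$$
|S_n-S_n'|\le n^{1/4}V.\tag{7}
$$

Applying (F1) and orthogonality of increments to $S_n'$, we obtain

$$
S_n=o(n^s)\ \text{ a.s. for every }s>1/2,\qquad \mathbb E|S_n|=O(\sqrt n).\tag{8}
$$

### 5.1. Proof of Theorem 1

(a) Put $z_n=x_n-S_n/n$ and $\gamma_n=1/(na_n)$. Since $\mu\le a_n=O(\ln n)$, we have $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The function $F$ is Lipschitz, and $\|F_n-F\|_\infty\le cb_n$. So (6) and (8) give, almost surely,

$$
z_n-z_{n-1}=\gamma_n\left[p-F_n(x_{n-1})+\frac{a_nS_{n-1}}{n-1}\right]=\gamma_n\left[p-F(z_{n-1})+o(1)\right].
$$

Fix $\epsilon>0$, and recall that $F(q-\epsilon)<p<F(q+\epsilon)$. For large $n$ this step has length at most $\epsilon$. If $|z_{n-1}-q|\ge\epsilon$, it points toward $q$ and has length at least $c\gamma_n$, where $c$ depends on $\epsilon$. Thus

$$
|z_n-q|\le\max\{2\epsilon,\ |z_{n-1}-q|-c\gamma_n\}.
$$

As $\sum\gamma_n=\infty$, the sequence $z_n$ enters $[q-2\epsilon,q+2\epsilon]$ and stays there. Hence $z_n\to q$, and $x_n\to q$ by (8).

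Dominated convergence now gives $g_n\to\theta$ a.s. Also $\mathbb E(Z_k-g_k)^2\le c/h_k^2$, so (A3) and (F1) give $n^{-1}\sum_{k\le n}(Z_k-g_k)\to0$ a.s. Therefore $f_n\to\theta$ and $a_n\to\max\{\mu,\theta\}$ a.s.

(b) Now $a_n\to\theta>0$. We have $F_n(x_{n-1})-p=\tau_n+\theta_ne_{n-1}$, where

$$
\theta_n=\int_0^1\!\!\int f(q+te_{n-1}-b_nu)K(u)\,du\,dt\to\theta\quad\text{a.s.}
$$

by dominated convergence. So (6) becomes

$$
ne_n-(n-1)e_{n-1}=\frac{D_n-\tau_n}{a_n}+\eta_ne_{n-1},\qquad \eta_n=1-\frac{\theta_n}{a_n}\to0\quad\text{a.s.}
$$

In terms of $M_n=S_n-\sum_{k\le n}\tau_k/a_k$ and $r_n=ne_n-M_n$, this is

$$
r_{n+1}-r_n=\eta_{n+1}\,\frac{r_n+M_n}{n}.\tag{9}
$$

It suffices to treat $0<\delta<1/2$. By (5), (A4) and Kronecker's lemma, $\sum_{k\le n}|\tau_k|=o(n^{1-\delta})$. With (8), this gives $M_n=o(n^{1-\delta})$ a.s. Lemma 3(i) of the Appendix, with $Y_n=|M_n|$ and $\rho_n=n^{1-\delta}$, gives $r_n=o(n^{1-\delta})$ a.s. Hence $ne_n=M_n+r_n=o(n^{1-\delta})$ a.s. ∎

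### 5.2. Proof of Theorem 2

(a) Take $\rho_n=\sqrt n\,\Lambda_n$. We have

$$
\sum_{k\le n}\frac{\tau_k}{a_k}=\frac{\sqrt n\,t_n}{\theta}+o(\rho_n)\quad\text{a.s.}\tag{10}
$$

This is immediate from $a_k\to\theta$ if $\sum_{k\le n}|\tau_k|=O(\rho_n)$. By (5), that is so whenever $f'(q)\ne0$ or $b_n=O(n^{-1/4})$. Lemma 4 covers the remaining cases.

By (10), $M_n=O(Y_n)$ a.s. for $Y_n=|S_n|+\rho_n$. By (8), $\mathbb EY_n=O(\rho_n)$. So (9) and Lemma 3(ii) give $r_n=o_{\mathbb P}(\rho_n)$, and therefore

$$
ne_n=S_n-\sqrt n\,t_n/\theta+o_{\mathbb P}(\rho_n).\tag{11}
$$

It remains to replace $S_n$ by an i.i.d. sum. If $|e_{k-1}|\le\epsilon$ and $|X_k-q|>2\epsilon$, then

$$
\left|H\left(\frac{x_{k-1}-X_k}{b_k}\right)-\mathbb 1_{\{X_k\le q\}}\right|\le\int_{|u|>\epsilon/b_k}K(u)\,du\to0 .
$$

Since $e_{k-1}\to0$ a.s. and $\mathbb P(|X_k-q|\le2\epsilon)\le c\epsilon$, the left side tends to $0$ in probability. Also $F_k(x_{k-1})\to p$ and $a_{k-1}\to\theta$ a.s. Thus the uniformly bounded martingale differences

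$$
\frac{D_k}{a_{k-1}}-\frac{p-\mathbb 1_{\{X_k\le q\}}}{\theta}
$$

tend to $0$ in probability, and hence in $L^2$. By orthogonality and (7), $S_n=\sqrt n\,G_n/\theta+o_{\mathbb P}(\sqrt n)$. With (11), this proves (3).

By (F2), $G_n$ converges in law to $\mathcal N(0,p(1-p))$. If $t_n\to0$, then $\Lambda_n$ is bounded and (4) follows.

If $t_n\not\to0$, there is a subsequence along which $t_n$ has a fixed sign and $|t_n|\ge c\Lambda_n$. This is clear if $(t_n)$ is bounded; otherwise, use the record times of $|t_n|$. Along this subsequence, with probability tending to one, the right side of (3) differs from $G_n$ by at least $c/2$ in a fixed direction. So (4) fails.

(b) Put $\alpha=1-\beta$ and $w_n=\sqrt{h_n/n}$. Then $h_n\sim c_2n^{-\alpha}$, and (A3) forces $\alpha<1/2$. Consequently,

$$
w_n^2\sum_{k\le n}\frac1{h_k}\to\frac1{1+\alpha}=\frac1{2-\beta},\qquad w_n\sum_{k\le n}h_k^2\to\frac{\sqrt{c_1}}{1-2\alpha}.\tag{12}
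$$

Theorem 1(b), with $\max\{\alpha,(1-\alpha)/2\}<\delta<1/2$, gives

$$
e_{k-1}/h_k\to0,\qquad w_n\sum_{k\le n}|e_{k-1}|\to0\quad\text{a.s.}\tag{13}
$$

Let $Z_k^*=h_k^{-1}K((q-X_k)/h_k)$ and $d_k=(Z_k-g_k)-(Z_k^*-\mathbb EZ_k^*)$. Then

$$
\sqrt{nh_n}\,(f_n-\theta)=w_n\sum_{k\le n}(Z_k^*-\mathbb EZ_k^*)+w_n\sum_{k\le n}d_k+w_n\sum_{k\le n}(g_k-\theta).
$$

The first term is a sum of independent centered variables bounded by $c/\sqrt{nh_n}$, and

$$
h_k\operatorname{Var}Z_k^*=\int K^2(u)f(q-h_ku)\,du+O(h_k)\to\theta\int K^2 .
$$

By (12) and (F2), it converges in law to $\mathcal N(0,\sigma^2)$.

In the second term, the $d_k$ are martingale differences. Since $K$ is a bounded Lipschitz density,

$$
h_k\,\mathbb E[d_k^2|\mathcal F_{k-1}]\le\|f\|_\infty\int\left[K\left(u+\frac{e_{k-1}}{h_k}\right)-K(u)\right]^2du\le c\min\left\{1,\frac{|e_{k-1}|}{h_k}\right\}.
$$

So $h_k\mathbb Ed_k^2\to0$ by (13). By (12), the second term tends to $0$ in $L^2$.

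For the third term, (A2) gives $f(q+t)=\theta+f'(q)t+t^2\phi(t)$, where $\phi$ is bounded on $\mathbb R$ and tends to $f''(q)/2$ at $0$. Hence

$$
g_k-\theta=f'(q)e_{k-1}+h_k^2\int\left(\frac{e_{k-1}}{h_k}-u\right)^2\phi(e_{k-1}-h_ku)K(u)\,du .
$$

The integral tends a.s. to $\kappa f''(q)/2$, by (13) and dominated convergence. By (12) and (13), the third term tends a.s. to $\sqrt{c_1}\,\kappa f''(q)/(2-4\alpha)$. This equals $m$, because either $c_1=0$, or $\alpha=1/5$ and $2-4\alpha=2-\beta$. ∎

## Appendix

The first lemma gives both the rate and the limit law. It requires no adaptedness and no rate of convergence for $\epsilon_n$.

**Lemma 3.** *Let $r_n$, $Y_n\ge0$ and $\epsilon_n\ge0$ be random variables such that, almost surely, $\epsilon_n\to0$ and*

$$
|r_{n+1}-r_n|\le\epsilon_n\,\frac{|r_n|+Y_n}{n},\qquad n\ge1.
$$

*Let $\rho_n>0$ be constants with $\rho_n/\sqrt n$ nondecreasing.*

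(i) *If $Y_n=O(\rho_n)$ a.s., then $r_n=o(\rho_n)$ a.s.*

(ii) *If $\mathbb EY_n\le c\rho_n$ for all $n$, then $r_n=o_{\mathbb P}(\rho_n)$.*

*Proof.* Define the majorant by

$$
R_1=1,\qquad R_{n+1}=R_n+\frac{R_n+Y_n}{6n},
$$

so that $R_n\uparrow\infty$. Fix an outcome. Choose $N$ with $\epsilon_n\le1/6$ for $n\ge N$, and $C\ge1$ with $|r_N|\le CR_N$. By induction, $|r_n|\le CR_n$ for $n\ge N$. Hence $|r_{n+1}-r_n|\le6C\epsilon_n(R_{n+1}-R_n)$ for $n\geq N$, and summing gives $r_n=o(R_n)$ a.s.

For (i), choose $A\ge1/\rho_1$ with $Y_n\le A\rho_n$ for all $n$. Then $R_n\le A\rho_n$ by induction, because

$$
\left(1+\frac1{3n}\right)\rho_n\le\sqrt{1+\frac1n}\ \rho_n\le\rho_{n+1}.
$$

For (ii), the same induction applied to $\mathbb ER_n$ gives $\mathbb ER_n=O(\rho_n)$. So $R_n=O_{\mathbb P}(\rho_n)$ by Markov's inequality. ∎

The second lemma is needed only for Theorem 2(a), and only when $f'(q)=0$ and the $\tau_k$ change sign infinitely often.

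**Lemma 4.** *Under the assumptions of Theorem 2,* (10) *holds with $\rho_n=\sqrt n\,\Lambda_n$.*

*Proof.* Let $\bar g_n=n^{-1}\sum_{k\le n}g_k$. We have $\mathbb EZ_k^2\le c\,\mathbb EZ_k/h_k\le c/h_k$. Also $\sum_kk^{-8/5}/h_k<\infty$, by (A3) and the Cauchy–Schwarz inequality. So (F1) gives $f_n-\bar g_n=o(n^{-1/5})$ a.s. Since $a_n=\max\{\mu,f_n\}$ for large $n$, almost surely

$$
\frac1{a_n}-\frac1\theta=u_n+o(n^{-1/5}),\qquad u_n=\frac1{\max\{\mu,\bar g_n\}}-\frac1\theta\to0,
$$

and $|u_{n+1}-u_n|\le\mu^{-2}|g_{n+1}-\bar g_n|/(n+1)=o(1/n)$.

By (5), (A4) with $\delta=3/10$ and Kronecker's lemma, $\sum_{k\le n}k^{-1/5}|\tau_k|=o(\sqrt n)$. Summation by parts gives

$$
\left|\sum_{k\le n}\tau_ku_k\right|\le\Lambda_n\left(\sqrt n\,|u_n|+\sum_{k<n}\sqrt k\,|u_{k+1}-u_k|\right)=o(\rho_n)\quad\text{a.s.}
$$

These two estimates prove (10). ∎
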